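# A short proof of the convergence rates of unified stochastic gradient projection

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Singh and Necoara analyzed a family of stochastic gradient projection methods, covering SGD, SAGA and L-SVRG, for strongly convex problems with functional constraints. For a weighted average of the iterates, they bounded the mean squared distance to the minimizer by $\mathcal O(1/k)$ and the mean squared distance to the feasible set by $\mathcal O(1/k^2)$. We give a short self-contained proof of their theorem. It rests on one observation: up to an explicit additive error, a random feasibility step obeys the nonexpansiveness inequality of the exact projection. Both rates then follow from one telescoping sum, with explicit constants and for a wider range of stepsizes. Our bounds retain a term in the gradient at the minimizer, which occurs in the original proof but not in the original statement. Two examples show that this term is necessary.**

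## I. Introduction

We study the finite sum problem with functional constraints

$$
\begin{array}{ll}
\min\limits_{x\in\mathcal Y} & f(x):=\frac1N\sum_{i=1}^N f_i(x)\\
\text{subject to} & h_j(x)\le 0,\quad j=1,\dots,m,
\end{array}\tag{1}
$$

where $f$ is smooth and strongly convex, the $h_j$ are convex and possibly nonsmooth, and $\mathcal Y\subseteq\mathbb R^n$ is a simple closed convex set. When $N$ and $m$ are large, as in many learning and control problems, full gradients and projections onto the feasible set are expensive. A cheap alternative is to follow a stochastic gradient step by a Polyak step [2] on one random constraint.

Random feasibility steps of this kind were analyzed by Nedić [3] and Nedić and Necoara [4], and for stochastic objectives in [5], [6]. Singh and Necoara [1] combined them with the general gradient estimators of Gorbunov, Hanzely and Richtárik [7], whose own theory uses an exact proximal step. The resulting algorithm is called U-SGP, and its convergence theorem [1, Theorem 4.4] is our subject. More recent work treats different algorithms, with variance reduction for the constraints [8] or with exact gradients and several feasibility steps per iteration [9].

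The only earlier proof of the theorem that we know is the one in [1], which follows the pattern of [4]. There the gradient step produces an infeasibility error with a free parameter. This error is cancelled using the feasibility step of the *previous* iteration, whose gain has meanwhile been multiplied by a factor depending on the stepsize. Separate recurrences are derived for constant and for decreasing stepsizes. Finally, the rates are transferred from an auxiliary average of projected iterates.

*Contributions:* We isolate the effect of the constraints in one inequality, Lemma 4.1, which involves neither the objective nor the gradient stepsizes. It allows U-SGP to be analyzed like an ordinary projected gradient method. The coupling of two iterations, the parameter tuned to the stepsize, the two regimes and the auxiliary average are no longer needed. No lemma of [1] is used, and we take for granted only elementary facts about convexity and projections.

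The ingredients have known sources. Inequality (9) below is Polyak's [2]. Absorbing an infeasibility error by Young's inequality, and dividing by the squared stepsize in order to telescope, appear in [4] and [1]. Comparing the gradient step with $x^*-\alpha\nabla f(x^*)$ is standard for proximal methods, and our treatment of the estimator is that of [7]. What we add is the formulation of Lemma 4.1, which makes the proximal argument applicable to random feasibility steps.

*Content:* Section II states the assumptions and the algorithm, and Section III recalls its main instances. Section IV contains the whole proof. Section V gives the two examples.

## II. Preliminaries

The functions $h_j:\mathbb R^n\to\mathbb R$ are convex, and the feasible set $\mathcal X=\{x\in\mathcal Y: h_j(x)\le0\ \forall j\}$ is nonempty. Let $x^*$ be the minimizer of (1), and put

$$
g=\nabla f(x^*),\qquad d(x)=\operatorname{dist}(x,\mathcal X),\qquad D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
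$$

The function $d^2$ is convex. We write $(a)_+=\max\{a,0\}$, $\nabla h_j(x)$ for a chosen subgradient, and $\mathbb E_j$ for the average over $j\in\{1,\dots,m\}$. The projection $p=\Pi_{\mathcal Z}(u)$ onto a nonempty closed convex set $\mathcal Z$ is the unique point of $\mathcal Z$ such that

$$
\langle u-p,y-p\rangle\le0\quad\forall y\in\mathcal Z, \tag{2}
$$

and it satisfies

$$
\|p-y\|\le\|u-y\|\quad\forall y\in\mathcal Z. \tag{3}
$$

### A. Assumptions

The hypotheses and their numbering are those of [1]. We denote by $\nu_k$ the gradient estimate at the iterate $x_k$, and by $\mathbb E_k$ the expectation given the history before $\nu_k$ is drawn.

**Assumption 2.1:** Every $f_i$ is convex and $L$-smooth.

**Assumption 2.2:** There are constants $A,B,C,D_1,D_2\ge0$ and $\rho>0$, and random variables $\sigma_k^2$ determined by that history, with $\mathbb E[\sigma_0^2]<\infty$, such that

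$$
\mathbb E_k[\nu_k]=\nabla f(x_k), \tag{4}
$$

$$
\mathbb E_k[\|\nu_k-g\|^2]\le 2AD_f(x_k,x^*)+B\sigma_k^2+D_1, \tag{5}
$$

$$
\mathbb E_k[\sigma_{k+1}^2]\le(1-\rho)\sigma_k^2+2CD_f(x_k,x^*)+D_2. \tag{6}
$$

**Assumption 2.3:** For some $\mu>0$, $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

**Assumption 2.4:** Every subgradient of every $h_j$ has norm at most $B_h$, where $B_h>0$.

**Assumption 2.5:** For some $c>0$, $d^2(x)\le c\,\mathbb E_j[(h_j(x))_+^2]$ for all $x\in\mathbb R^n$.

Positivity of $\rho$ and $\mu$ is also needed in [1], whose stepsize rule divides by both.

### B. The algorithm

For $\beta\in(0,2)$, and with $0/0=0$, define the feasibility step

$$
T_j(v)=\Pi_{\mathcal Y}\left(v-\beta\frac{(h_j(v))_+}{\|\nabla h_j(v)\|^2}\nabla h_j(v)\right). \tag{7}
$$

> **Algorithm 1 (U-SGP [1]).** Fix $x_0\in\mathcal Y$ and deterministic stepsizes $\alpha_k>0$. For $k\ge0$:
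>
> 1. Draw $\nu_k$ and set $v_k=x_k-\alpha_k\nu_k$.
> 2. Draw $j_k$ uniformly, independently of all earlier draws, and set $x_{k+1}=T_{j_k}(v_k)$.

The analysis uses the constants

$$
q=\frac{\beta(2-\beta)}{cB_h^2},\qquad M=\frac B\rho,\qquad K=A+MC,\qquad \Delta=D_1+MD_2+\frac2q\|g\|^2 .
$$

In [1], $q$ is denoted by $C_{\beta,c,B_h}$.

## III. Instances of U-SGP

We recall three estimators that satisfy Assumption 2.2 under Assumption 2.1. The constants come from [7], as collected in [1, Section III], and are not used in our proof. In each case $i_k$ is uniform on $\{1,\dots,N\}$.

### A. SGD

For $\nu_k=\nabla f_{i_k}(x_k)$ one may take $A=2L$, $\rho=1$, $B=C=D_2=0$, $\sigma_k=0$ and $D_1=\frac2N\sum_i\|\nabla f_i(x^*)\|^2$. Since $D_1\ge2\|g\|^2$, we have $\Delta\le(1+1/q)D_1$.

### B. Variance reduced methods

Given reference points $\phi_k^i$, initially equal to $x_0$, let

$$
\nu_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\phi_k^{i_k})+\frac1N\sum_i\nabla f_i(\phi_k^i),\qquad
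\sigma_k^2=\frac1N\sum_i\|\nabla f_i(\phi^i_k)-\nabla f_i(x^*)\|^2 .
$$

SAGA then moves the sampled reference point to $x_k$, and has $\rho=1/N$. L-SVRG moves all reference points to $x_k$ with probability $\rho$. For both, $A=2L$, $B=2$, $C=\rho L$ and $D_1=D_2=0$, so that $\Delta=2\|g\|^2/q$.

## IV. Convergence analysis

The exact projection satisfies $\|\Pi_{\mathcal X}(v)-\Pi_{\mathcal X}(u)\|^2\le\|v-u\|^2$. We first show that $T_j(v)$ can replace $\Pi_{\mathcal X}(v)$ here, at a cost that does not depend on $v$.

**Lemma 4.1:** Under Assumptions 2.4 and 2.5, for all $u,v\in\mathbb R^n$,

$$
\mathbb E_j\Big[\|T_j(v)-\Pi_{\mathcal X}(u)\|^2+\frac q2d^2(T_j(v))\Big]\le\|v-u\|^2+\frac2qd^2(u). \tag{8}
$$

*Proof:* Let $y\in\mathcal X$. If $h_j(v)>0$, convexity gives $\langle\nabla h_j(v),v-y\rangle\ge h_j(v)-h_j(y)\ge h_j(v)$, and in particular $\nabla h_j(v)\ne0$. Removing the projection in (7) by (3) and expanding the square, we get

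$$
\|T_j(v)-y\|^2\le\|v-y\|^2-\frac{\beta(2-\beta)}{B_h^2}(h_j(v))_+^2. \tag{9}
$$

If $h_j(v)\le0$, this is just (3).

Put $p=\Pi_{\mathcal X}(u)$. With $y=\Pi_{\mathcal X}(v)$, (9) gives $d(T_j(v))\le d(v)$. With $y=p$ and Assumption 2.5, it gives $\mathbb E_j[\|T_j(v)-p\|^2]\le\|v-p\|^2-qd^2(v)$. Hence the left side of (8) is at most $\|v-p\|^2-\frac q2d^2(v)$. It remains to note that, by (2) and Young's inequality,

$$
\begin{aligned}
\|v-p\|^2-\|v-u\|^2&=2\langle u-p,v-p\rangle-\|u-p\|^2\\
&\le2\langle u-p,v-\Pi_{\mathcal X}(v)\rangle\le\frac2qd^2(u)+\frac q2d^2(v).\qquad\blacksquare
\end{aligned}
$$

We can now argue as for a projected gradient method. Set $\alpha_{-1}=\alpha_0$, $e_k=x_k-x^*$, and

$$
V_k=\frac{\|e_k\|^2}{\alpha_{k-1}^2}+M\sigma_k^2,\qquad R=\mathbb E[V_0].
$$

**Lemma 4.2:** Let Assumptions 2.2–2.5 hold, and suppose that

$$
\alpha_k^{-1}\ge K,\qquad \alpha_k^{-1}-\alpha_{k-1}^{-1}\le\frac\mu2\qquad\forall k\ge0. \tag{10}
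$$

Then, for all $k\ge1$,

$$
\frac{\mathbb E[\|e_k\|^2]}{\alpha_{k-1}^2}+\frac q2\sum_{t=1}^k\frac{\mathbb E[d^2(x_t)]}{\alpha_{t-1}^2}\le R+k\Delta. \tag{11}
$$

*Proof:* Optimality of $x^*$ means that $\langle g,y-x^*\rangle\ge0$ for all $y\in\mathcal X$. By (2), the point $u=x^*-\alpha_kg$ therefore has $\Pi_{\mathcal X}(u)=x^*$ and $d(u)=\alpha_k\|g\|$. Apply (8) with this $u$ and $v=v_k$, so that $v-u=e_k-\alpha_k(\nu_k-g)$. Dividing by $\alpha_k^2$, taking $\mathbb E_k$ with (4), and adding $M\mathbb E_k[\sigma_{k+1}^2]$ gives the first inequality in

$$
\begin{aligned}
&\mathbb E_k\Big[V_{k+1}+\frac{q}{2\alpha_k^2}d^2(x_{k+1})\Big]\\
&\quad\le\frac{\|e_k\|^2}{\alpha_k^2}-\frac2{\alpha_k}\langle\nabla f(x_k)-g,e_k\rangle+\mathbb E_k\big[\|\nu_k-g\|^2+M\sigma_{k+1}^2\big]+\frac2q\|g\|^2\\
&\quad\le\Big(\frac1{\alpha_k^2}-\frac\mu{\alpha_k}\Big)\|e_k\|^2+M\sigma_k^2-2\Big(\frac1{\alpha_k}-K\Big)D_f(x_k,x^*)+\Delta\\
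&\quad\le V_k+\Delta .
\end{aligned}
$$

The second inequality uses (5), (6), the identity $B+M(1-\rho)=M$, and

$$
\langle\nabla f(x_k)-g,e_k\rangle=D_f(x_k,x^*)+D_f(x^*,x_k)\ge D_f(x_k,x^*)+\frac\mu2\|e_k\|^2 .
$$

The third uses $D_f\ge0$ and (10), since

$$
\alpha_k^{-2}-\alpha_{k-1}^{-2}\le2\alpha_k^{-1}(\alpha_k^{-1}-\alpha_{k-1}^{-1})\le\mu\alpha_k^{-1}.
$$

Taking full expectations, which are finite by induction, and summing gives (11). ■

The stepsizes and the switching time in [1] are

$$
\alpha_k=\min\Big\{\frac{\mu}{4LK},\frac2{\mu(k+1)}\Big\},\qquad k_0=\Big\lceil\frac{8LK}{\mu^2}\Big\rceil. \tag{12}
$$

For $k>k_0$, define

$$
S_k=\sum_{t=k_0+1}^k(t+1)^2,\qquad \hat x_k=\frac1{S_k}\sum_{t=k_0+1}^k(t+1)^2x_t,\qquad Q_k=k^2+kk_0+k_0^2 .
$$

**Theorem 4.3:** Let Assumptions 2.1–2.5 hold, let $\beta\in(0,2)$, and choose $\alpha_k$ and $k_0$ as in (12). Then, for every $k>k_0$,

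$$
\mathbb E[\|\hat x_k-x^*\|^2]\le\frac{48}{\mu^2k}\Big(\Delta+\frac Rk\Big), \tag{13}
$$

$$
\mathbb E[\operatorname{dist}^2(\hat x_k,\mathcal X)]\le\frac{96}{q\mu^2Q_k}\Big(\Delta+\frac{R+k_0\Delta}{k-k_0}\Big). \tag{14}
$$

*Proof:* Since $L\ge\mu$, the sequence $\alpha_k^{-1}=\max\{4LK/\mu,\ \mu(k+1)/2\}$ satisfies (10). Also $\alpha_{t-1}^{-1}\ge\mu t/2\ge\mu(t+1)/4$ for $t\ge1$. Thus (11) gives, for all $k\ge1$,

$$
(k+1)^2\mathbb E[\|e_k\|^2]+\frac q2\sum_{t=1}^k(t+1)^2\mathbb E[d^2(x_t)]\le\frac{16(R+k\Delta)}{\mu^2}.
$$

The right side is nondecreasing in $k$. By convexity of $\|\cdot-x^*\|^2$ and of $d^2$, it follows that

$$
S_k\,\mathbb E[\|\hat x_k-x^*\|^2]\le(k-k_0)\frac{16(R+k\Delta)}{\mu^2},\qquad
S_k\,\mathbb E[d^2(\hat x_k)]\le\frac{32(R+k\Delta)}{q\mu^2}.
$$

To conclude, use $S_k\ge\int_{k_0}^kt^2\,\mathrm dt=(k-k_0)Q_k/3$ and $Q_k\ge k^2$. ■

*Comparison with the original statement.* Theorem 4.4 of [1] has the same hypotheses, stepsizes and averages. After discarding lower order terms, it asserts that

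$$
\mathbb E[\|\hat x_k-x^*\|^2]\le\mathcal O\Big(\frac{D}{q\mu^2Q_k}+\frac{D}{\mu^2(k-k_0)}\Big),\qquad
\mathbb E[d^2(\hat x_k)]\le\mathcal O\Big(\frac{D}{q\mu^2Q_k}\Big). \tag{15}
$$

The dominant terms of (13) and (14) give (15) with $D=\Delta$ and absolute constants. The explicit estimates in the proof in [1] have $D=D_1+MD_2+(1+3/q)\|g\|^2$, which is at least $\Delta$, so nothing is lost.

The printed statement in [1] omits the gradient term and has $D=D_1+MD_2$. (It leaves $M$ undefined, but its proof identifies it as $B/\rho$.) When $D_1+MD_2>0$, this form also follows from Theorem 4.3, with $\mathcal O$ absorbing the ratio $\Delta/(D_1+MD_2)$, which does not depend on $k$. When $D_1+MD_2=0$, the printed form is false in general, as Section V shows.

*Larger stepsizes.* The proof used only (10) and $\alpha_k\le2/(\mu(k+1))$, and no property of the integer $k_0\ge0$. Hence (13) and (14) also hold for $\alpha_k=\min\{1/K,\ 2/(\mu(k+1))\}$ and any such $k_0$. For the methods of Section III, this shortens the constant stepsize phase from order $(L/\mu)^2$ to order $L/\mu$.

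## V. Examples

The following examples are not part of the proof. They show why $\Delta$ must contain the gradient term. In both, $N=m=1$, $\mathcal Y=\mathbb R^n$, $f(x)=\frac12\|x-a\|^2$ and $\nu_k=\nabla f(x_k)$. We may take $L=\mu=A=\rho=1$, $B=C=D_1=D_2=0$ and $\sigma_k=0$. Then (12) gives $\alpha_k=\min\{1/4,\ 2/(k+1)\}$ and $k_0=8$.

**Example 5.1 (feasibility):** Let $n=1$, $a=1$, $h_1(x)=x$, $x_0=1$ and $0<\beta\le1/2$. Then $x^*=0$, $c=B_h=1$, $q=\beta(2-\beta)$ and $\Delta=2/q$. The iterates stay positive and satisfy

$$
x_{k+1}=(1-\beta)\big((1-\alpha_k)x_k+\alpha_k\big).
$$

The right side is increasing in $x_k$ and has the fixed point

$$
b_k=\frac{(1-\beta)\alpha_k}{\beta+(1-\beta)\alpha_k},
$$

which is nonincreasing in $k$. As $x_0\ge b_0$, induction gives $x_k\ge b_k$, and hence $d(\hat x_k)=\hat x_k\ge b_k$. Therefore

$$
\liminf_{k\to\infty}k^2d^2(\hat x_k)\ge\frac{4(1-\beta)^2}{\beta^2}\ge\frac1{q^2}=\frac{\Delta}{2q}.
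$$

So both bounds in (15) fail with $D=D_1+MD_2=0$. Moreover, the dominant term of (14) is attained up to an absolute factor.

**Example 5.2 (optimality):** Fix $k>8$ and put $\varepsilon=\sqrt{\alpha_k}$. Let $n=2$, $a=(0,1)$, $\beta=1$ and

$$
h_1(\xi,\zeta)=\max\{\zeta,\ 2(\varepsilon\xi+\zeta)\},\qquad x_0=\frac{(-\varepsilon,\varepsilon^2)}{1+\varepsilon^2}.
$$

Then $x^*=0$, $\|g\|=1$ and $\|x_0\|\le1$. We may take $B_h=3$, and also $c=1$ because $x-(h_1(x))_+a$ is always feasible. None of these constants depends on $k$.

Suppose that $t\le k$ and $x_t=x_0$. Then $v_t=x_0+\alpha_t(\varepsilon,1)/(1+\varepsilon^2)$. At $v_t$, the two entries of the maximum equal $(\varepsilon^2+\alpha_t)/(1+\varepsilon^2)$ and $2\alpha_t$. The second is strictly larger because $\varepsilon^2\le\alpha_t$. Hence $\nabla h_1(v_t)=2(\varepsilon,1)$, and (7) returns $x_{t+1}=x_0$. By induction $\hat x_k=x_0$, so

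$$
\|\hat x_k-x^*\|^2=\frac{\varepsilon^2}{1+\varepsilon^2}=\frac2{k+3}.
$$

Thus, even with exact gradients, the order $1/k$ in (13) cannot be improved uniformly over problems with given constants.

## VI. Conclusions

A random Polyak step can stand in for the exact projection in the usual analysis of projected stochastic gradient methods, at an additive cost of $2\alpha_k^2\|\nabla f(x^*)\|^2/q$ per iteration. This reduces the theorem of Singh and Necoara to one Lyapunov inequality, valid across the stepsize switch, followed by Jensen's inequality. The resulting bounds are explicit, and their orders in $k$ are sharp for this algorithm.
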